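# Unimodality Suffices: Agnostic Learning of Halfspaces under Heavy Tails and Log-Concave Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that halfspaces in $\mathbb R^n$ can be agnostically learned to error $\mathrm{opt}+\varepsilon$ under every mixture of $M$ log-concave distributions in time $\exp(\mathrm{poly}(\log(nM)/\varepsilon))$. The mixture is unknown, and its weights, means and covariances are unrestricted. It follows that halfspaces are agnostically learnable in quasi-polynomial time under unimodal densities, subject only to mild bounds on their height and tails. This class includes heavy-tailed distributions for which Bun and Steinke proved that polynomial regression fails at every degree, and for which they asked whether another method could succeed. Our algorithm grows a decision tree. In each cell, a semidefinite relaxation yields either a near-optimal classifier or a hyperplane split that reveals information about the hidden component. Bounding the ratio of the entropy of a split to the information it reveals controls the size of the tree. The main analytic step is an anti-concentration inequality for pseudo-distributions that holds under all log-concave measures.

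## 1 Introduction

An agnostic learner receives examples with arbitrary labels and must come within $\varepsilon$ of $\mathrm{opt}$, the error of the best halfspace. Without assumptions on the distribution of the examples, this task is hard under standard conjectures [12, 28]. Kalai, Klivans, Mansour and Servedio [21] showed that polynomial regression solves it in polynomial time, for fixed $\varepsilon$, when the distribution is log-concave; see also [22]. A variant handles product distributions [7]. Bun and Steinke [10] proved that polynomials cannot go much further: under power laws, or densities such as $\exp(-|x|^{0.99})$, no degree suffices to approximate a halfspace. They asked whether log-concavity can be relaxed by other means.

Much of the later progress concerns the weaker guarantee $O(\mathrm{opt})+\varepsilon$. It is available for a single log-concave distribution [1, 14, 31], for isotropic $s$-concave distributions with $s\ge-1/(2n+3)$ [4], and for distributions with well-behaved two-dimensional marginals [17]. We study the guarantee $\mathrm{opt}+\varepsilon$ for unimodal densities and for mixtures of log-concave distributions. We know of no earlier quasi-polynomial algorithm for either class.

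There are two obstacles. First, the components of a mixture may have very different scales along the normal of the target, so that no single low-degree polynomial serves them all. Second, one cannot begin by learning the mixture, since even for Gaussians this has statistical query complexity $n^{\Omega(M)}$ [16].

**Main Contributions.** (1) We learn halfspaces to error $\mathrm{opt}+\varepsilon$ under every mixture of $M$ log-concave densities in time $\exp(\mathrm{poly}(\log(nM)/\varepsilon))$ (Theorem 5.5). (2) We deduce a quasi-polynomial algorithm for unimodal densities and their mixtures, which need not have a finite mean (Theorem 5.6). This covers $s$-concave densities for every $s$, under the same height and tail bounds. (3) We prove anti-concentration for pseudo-distributions under arbitrary log-concave measures (Theorem 3.8). (4) We give a condition, checkable from unlabeled data, under which a split is informative about the hidden component (Lemma 3.2).

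Our answer to the question of [10] is quasi-polynomial rather than polynomial in $n$, and we have not tried to make the exponent small. Statistical query algorithms need complexity $n^{\Omega(1/\varepsilon^2)}$ even for one Gaussian [15]. For polynomially many components, the logarithm of our running time is polynomial in the logarithm of that bound.

Several of our tools have precedents. The accounting in §3.1 follows the information ratio argument of Russo and Van Roy [27]. The conditioning in §3.2 adapts [5, 6, 9], moments are certified by comparison with a Gaussian in [13], and the outlier removal is that of [18]. Certificates of anti-concentration were introduced in [23, 26]. The closest result to Theorem 3.8 is that of Bakshi et al. [3], who give quasi-polynomial certificates for a class that includes bounded product distributions and $\ell_p$ balls. We reach all log-concave measures by using an approximate Stein kernel, related to that of [11], whose operator norm is bounded pointwise.

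## 2 Problem Formulation

We first state the learning problem and the two classes of distributions. We then fix the parameters and list the published inequalities that we use.

### 2.1 Agnostic Learning

The learner receives independent copies of $(X,Y)\in\mathbb R^n\times\{\pm1\}$. The law of $X$ is $\nu$, and the law of $Y$ given $X$ is arbitrary. A halfspace equals $+1$ where a given nonzero affine function is nonnegative, and $-1$ elsewhere. Let $\mathrm{err}(h)=\Pr[h(X)\ne Y]$, and let $\mathrm{opt}$ be its infimum over halfspaces. The learner may output any efficiently evaluable classifier. Running time counts arithmetic operations on real numbers, including square roots.

### 2.2 Mixtures and Unimodal Densities

**Assumption 2.1.** We have $\nu=\sum_{j=1}^M\pi_j\nu_j$, where each $\nu_j$ has a density $\omega_jf_j$ with $f_j$ log-concave and $1\le\omega_j\le2$.

Only $M$ is known to the learner. Let $\mu_j$ be the log-concave probability measure proportional to $f_j$, so that
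$$\tfrac12\mu_j\le\nu_j\le2\mu_j. \tag{2.1}$$
We write $J$ for the unobserved index of the component that generated $X$. Assumption 2.1 is preserved by conditioning on a convex set.

**Assumption 2.2.** The law $\nu$ is a mixture of $M$ densities. Each of them is *unimodal*, meaning that its superlevel sets are convex. For a known $b\ge1$, each is bounded by $2^b$ and gives mass at most $s^{-1/b}$ to $\{|x|>s\}$ for all $s\ge2^b$.

The running time will be quasi-polynomial in $b$. The standard multivariate Cauchy density and the densities proportional to $\exp(-|x|^\alpha)$, for fixed $\alpha>0$, satisfy the assumption with $M=1$ and $b=\mathrm{poly}(n)$.

### 2.3 Parameters and Log-Concave Preliminaries

Put $m=n+1$, $Z=nM/\varepsilon$ and $L=\varepsilon^{-1}\log Z$. The letters $C,c$ denote positive absolute constants that may change from line to line. We take $\varepsilon$ below a sufficiently small absolute constant. Thus $C\log(m+1)\le L$ and $C/L\le\varepsilon/8$ for every constant $C$ that occurs. Set
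$$B=L^{18},\quad \delta=L^{-30},\quad \gamma=L^{-140},\quad d=2\lceil L^{90}\rceil,\quad R=\lceil L^{290}\rceil,$$
$$N=\lceil e^{L^{100}}\rceil,\quad \theta=e^{-L^3},\quad \zeta=Z^{-12}.$$
For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms.

Let $z\in\mathbb R^m$ be log-concave, possibly supported on an affine subspace, with mean $a$ and covariance $\Sigma$. Let $\ell$ be an affine function and $\mathcal N$ a seminorm. We use the following facts.

- **(F1)** $(\mathbb E\,\mathcal N(z)^k)^{1/k}\le Ck\,\mathbb E\,\mathcal N(z)$ for $k\ge1$ [8].
- **(F2)** If $\mathbb E\ell^2>0$, then $\Pr[|\ell|\le t(\mathbb E\ell^2)^{1/2}]\le Ct$ for $t>0$ [20].
- **(F3)** $\Pr[|\ell|>t]\le\Pr[|\ell|>1]^{(t+1)/2}$ for $t\ge1$ [20, 25].
- **(F4)** $\mathrm{Var}\,\eta(z)\le C\log m\,\|\Sigma\|\,\mathbb E|\nabla\eta(z)|^2$ for locally Lipschitz $\eta$ [24].
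- **(F5)** $\mathbb E\,\mathcal N(z-a)\le C\log^2m\;\mathbb E\,\mathcal N(G)$, where $G$ is a centered Gaussian with covariance $\Sigma$. This is the theorem of [19] combined with [24].

## 3 Elements of the Analysis

We first identify splits that can be made repeatedly without producing too many cells. We then develop the relaxation used inside a cell and bound the loss incurred in rounding it.

### 3.1 The Information Ratio of a Split

**Definition 3.1.** An affine function $\ell$ is a *witness* for $\nu$ if
$$\nu(|\ell|\le1)\ge\varepsilon/25\qquad\text{and}\qquad\nu(\ell>L^2)\ge Z^{-9}.$$
Its *split* is the bit $\sigma=\mathbf 1\{\ell(X)>L^2\}$.

By (F3), a log-concave law has no witness. A witness for a mixture must therefore distinguish between components. Write $H$ for entropy and $I$ for mutual information.

**Lemma 3.2.** Under Assumption 2.1, the split of a witness satisfies $H(\sigma)\le L^2I(J;\sigma)$.

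*Proof.* Let $\tau=\nu(\ell>L^2)$ and $\tau_j=\nu_j(\ell>L^2)$. The components with $\nu_j(|\ell|\le1)\ge\varepsilon/50$ have total weight at least $\varepsilon/50$. For each of them, (2.1) and (F3) give
$$\tau_j\le2(1-\varepsilon/100)^{L^2/2}\le2Z^{-L/200}\le\tau/2.$$
The binary relative entropy then satisfies $\mathrm{kl}(\tau_j\|\tau)\ge(\tau-\tau_j)^2/(2\tau)\ge\tau/8$. Hence
$$I(J;\sigma)=\sum_j\pi_j\,\mathrm{kl}(\tau_j\|\tau)\ge\varepsilon\tau/400.$$
On the other hand, $H(\sigma)\le\tau\log(e/\tau)\le10\tau\log Z$. The ratio is at most $4000L\le L^2$. ∎

**Corollary 3.3.** Under Assumption 2.1, consider a finite decision tree in which every internal cell is split by a witness for the conditional law on that cell. The leaves of mass less than $\theta$ have total mass at most $\varepsilon$.

*Proof.* All cells are convex, so Lemma 3.2 applies in each. Weight it by the mass of the cell and sum. The chain rules give
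$$H(\mathrm{leaf})\le L^2I(J;\mathrm{leaf})\le L^2\log M\le\varepsilon L^3.$$
Now apply Markov's inequality to $\log(1/\nu(\mathrm{leaf}))$, whose mean is $H(\mathrm{leaf})$. ∎

### 3.2 Pseudo-Expectations

A *pseudo-expectation* of even degree $D$ is a linear functional $\tilde{\mathbb E}$ on polynomials in $w\in\mathbb R^m$ of degree at most $D$. It satisfies $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}p^2\ge0$ and $\tilde{\mathbb E}[(|w|^2-1)p]=0$ whenever these expressions are defined. Evaluation at a unit vector is an example. All pseudo-expectations below have degree at least $4d$. We write $\widetilde{\mathrm{Var}}\,p=\tilde{\mathbb E}(p-\tilde{\mathbb E}p)^2$.

Within the degree bound, three standard rules apply:

- The Cauchy–Schwarz inequality holds.
- Nonnegative univariate polynomials and nonnegative binary forms, evaluated at linear functions of $w$, have nonnegative pseudo-expectation, since they are sums of squares.
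- If $0\preceq U\preceq U'$, then $\tilde{\mathbb E}(w^\top Uw)^k\le\tilde{\mathbb E}(w^\top U'w)^k$, since the difference is a sum of squares.

For even $k$, define $\mathcal N_k(z)=(\tilde{\mathbb E}(w\cdot z)^k)^{1/k}$.

**Lemma 3.4.** The function $\mathcal N_k$ is a seminorm, and $\mathcal N_k(z)\le|z|$. If $z$ is log-concave with $\mathbb Ezz^\top=S$, then
$$\mathbb E\,\mathcal N_k(z)\le C\sqrt k\,\log^2m\;\big(\tilde{\mathbb E}(w^\top Sw)^{k/2}\big)^{1/k}.$$

*Proof.* For $0<\lambda<1$, the binary form $\lambda^{1-k}s^k+(1-\lambda)^{1-k}t^k-(s+t)^k$ is nonnegative. Applying $\tilde{\mathbb E}$ and optimizing over $\lambda$ gives the triangle inequality. The bound by $|z|$ follows from $zz^\top\preceq|z|^2I$.

A centered Gaussian $G'$ with covariance $S$ can be written as $ga+G$, where $g$ is standard normal and $G$ is independent with covariance $\Sigma$. By Jensen's inequality, both $\mathcal N_k(a)$ and $\mathbb E\,\mathcal N_k(G)$ are at most $C\,\mathbb E\,\mathcal N_k(G')$. The claim follows from (F5) and the identity $\mathbb E\,\mathcal N_k(G')^k=(k-1)!!\;\tilde{\mathbb E}(w^\top Sw)^{k/2}$. ∎

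A *measurement* is a finite family $(p_i)$ of sums of squares of affine polynomials, with $\sum_ip_i=1$ modulo $|w|^2-1$. It has outcome $i$ with probability $\tilde{\mathbb E}p_i$, and then replaces $\tilde{\mathbb E}$ by
$$\tilde{\mathbb E}_i[\,\cdot\,]=\tilde{\mathbb E}[p_i\,\cdot\,]/\tilde{\mathbb E}p_i .$$
This lowers the degree by two. On polynomials of degree at most $d$, the average of $\tilde{\mathbb E}_i$ is $\tilde{\mathbb E}$. Outcomes of probability zero contribute nothing, by Cauchy–Schwarz.

The *state* of $\tilde{\mathbb E}$ is $\rho=\frac12\tilde{\mathbb E}[(1,w)(1,w)^\top]$, a positive semidefinite matrix of trace one. Let $\mathcal O$ consist of the polynomials $v\cdot w$ with $|v|\le1$ and $w^\top Uw$ with $\|U\|\le1$. If $\rho_i$ is the state of $\tilde{\mathbb E}_i$, then
$$|\tilde{\mathbb E}_io-\tilde{\mathbb E}o|\le2\|\rho_i-\rho\|_1\qquad(o\in\mathcal O). \tag{3.1}$$

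**Lemma 3.5.** Let $\rho^{(0)},\dots,\rho^{(R)}$ be the states along $R$ successive, adaptively chosen measurements. Then $\mathbb E\|\rho^{(t+1)}-\rho^{(t)}\|_1\le L^{-144}$ for some deterministic $t<R$.

*Proof.* The states form a martingale. The expected decrease of the von Neumann entropy at step $t$ therefore equals the expected quantum relative entropy of $\rho^{(t+1)}$ with respect to $\rho^{(t)}$. By the quantum Pinsker inequality [30], this is at least $\frac12\mathbb E\|\rho^{(t+1)}-\rho^{(t)}\|_1^2$. The entropy lies in $[0,\log(m+1)]$, and $\sqrt{2\log(m+1)/R}\le L^{-144}$. ∎

Call $\tilde{\mathbb E}$ *concentrated* if $\widetilde{\mathrm{Var}}\,o\le\gamma$ for every $o\in\mathcal O$.

**Corollary 3.6.** From any pseudo-expectation of degree at least $2R+4d$, fewer than $R$ measurements produce one that is concentrated with probability at least $1-1/L$.

*Proof.* At each step, choose $o\in\mathcal O$ of largest pseudo-variance and measure $p_\pm=(1\pm o)/2$. This is allowed because, modulo $|w|^2-1$,
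$$1\pm w^\top Uw=w^\top(I\pm U)w,\qquad 2(1\pm v\cdot w)=|w\pm v|^2+1-|v|^2.$$
The expected absolute change in $\tilde{\mathbb E}o$ is $\sum_\pm|\tilde{\mathbb E}[p_\pm(o-\tilde{\mathbb E}o)]|=\widetilde{\mathrm{Var}}\,o$. At the time $t$ of Lemma 3.5, inequality (3.1) thus bounds the mean of the largest pseudo-variance by $2L^{-144}$. Markov's inequality completes the proof. ∎

### 3.3 A Polynomial Majorant

Let $\phi(t)=(\sin(\pi t)/(\pi t))^2$. Beurling's construction [29] gives an entire function $\psi$ of exponential type $2\pi$ such that, for real $t$,
$$\psi(t)\ge\mathbf 1\{t\ge0\},\qquad\psi(t)+\psi(-t)=1+\phi(t).$$
In particular, $0\le\psi\le2$. Bernstein's inequality gives $|\psi^{(k)}|\le2(2\pi)^k$ and $|\phi^{(k)}|\le(2\pi)^k$.

Let $r(t)=(2\pi t)^d/d!$, and let $\psi_d$ be the Taylor polynomial of $\psi$ at zero of degree $d-1$. Define
$$\Psi=\psi_d+2r,\qquad\Phi(t)=\Psi(t)+\Psi(-t)-1,\qquad F(t)=\int_0^t\Phi .$$
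Then $\Phi-4r$ is the corresponding Taylor polynomial of $\phi$. By Taylor's theorem, on all of $\mathbb R$,
$$\Psi(t)\ge\mathbf 1\{t\ge0\},\qquad0\le\Phi\le\phi+5r,\qquad|\Phi'|\le2\pi+5|r'|. \tag{3.2}$$

For a pseudo-expectation $\tilde{\mathbb E}$ and a probability measure $\mu$, put
$$q(z)=\tilde{\mathbb E}\,\Phi(w\cdot z/\delta),\qquad\mathrm{amb}(\tilde{\mathbb E},\mu)=\mathbb E_{z\sim\mu}\min(1,q(z)).$$
This *ambiguity* measures the extent to which $\Psi$ credits a point with both labels at once. Call $z$ *moderate* if $\mathcal N_{4d}(z)\le\delta d/40$.

**Lemma 3.7.** In this lemma, $F,\Phi,\Phi'$ and $r$ are evaluated at $w\cdot z/\delta$.

1. If $z$ is moderate, then $\tilde{\mathbb E}F^2$, $\tilde{\mathbb E}\Phi^2$ and $\tilde{\mathbb E}(\Phi')^2$ are at most $C$, and $\tilde{\mathbb E}r\le2^{-d}$.
2. If $\mu$ is log-concave with second moment matrix at most $2BI$, then $\mu(\mathcal N_{4d}>\delta d/80)\le1/L$.
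3. For such $\mu$, if $\tilde{\mathbb E}'$ is the random result of measurements applied to $\tilde{\mathbb E}$, then $\mathrm{amb}(\tilde{\mathbb E},\mu)\le\mathbb E\,\mathrm{amb}(\tilde{\mathbb E}',\mu)+2/L$.

*Proof.* For $k\in\{d-1,d,d+1\}$ we have $(2\pi|t|)^k/k!\le(20|t|/d)^k$. By (3.2) and $\int\phi=1$, each of $F^2,\Phi^2,(\Phi')^2$ is therefore at most $C(1+(20t/d)^{4d})$, and $r\le(20t/d)^d$. For moderate $z$ and $t=w\cdot z/\delta$, we have $\tilde{\mathbb E}(20t/d)^{4d}\le2^{-4d}$. Together with Cauchy–Schwarz, this proves part 1.

Lemma 3.4 and Markov's inequality bound the probability in part 2 by $CL^2\sqrt B/(\delta\sqrt d)\le1/L$.

For part 3, let $q'$ correspond to $\tilde{\mathbb E}'$. Since $\Phi\le1+5r$, we have $q'\le\min(1,q')+5\tilde{\mathbb E}'r$. Averaging gives $q\le\mathbb E\min(1,q')+5\cdot2^{-d}$ at every point that is moderate for $\tilde{\mathbb E}$. Part 2 accounts for the other points. ∎

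### 3.4 Anti-Concentration under Log-Concave Measures

For an actual vector $w$, fact (F2) says that $w\cdot z$ is rarely near zero unless its second moment is small. The next theorem extends this to concentrated pseudo-expectations.

**Theorem 3.8.** Let $\mu$ be log-concave on $\mathbb R^m$ with second moment matrix $S\preceq BI$. If $\tilde{\mathbb E}$ is concentrated and $\tilde{\mathbb E}\,w^\top Sw\ge L^{-6}$, then $\mathrm{amb}(\tilde{\mathbb E},\mu)\le C/L$.

The proof has two cases. If $w\cdot z$ is close to $(\tilde{\mathbb E}w)\cdot z$, then (F2) applies. Otherwise, we integrate by parts in the direction of the fluctuation of $w$, using the following lemma. Put $T=LB$.

**Lemma 3.9.** Let $z$ have density $e^{-V}$, where $V$ is smooth and convex with bounded Hessian, and let its covariance satisfy $\Sigma\preceq2BI$. There are a vector field $\xi(z)$ and a matrix field $A(z)$ such that
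$$\mathbb E[\xi\,\eta]=\mathbb E[A\nabla\eta] \tag{3.3}$$
for every locally Lipschitz $\eta$ with $\eta$ and $\nabla\eta$ of polynomial growth. Moreover:

1. $\|A(z)\|\le T$ everywhere, $\mathbb E\xi\xi^\top\preceq\Sigma$, and $\mathbb EA$ is symmetric with $\mathbb EA\succeq\Sigma/2$.
2. If $g$ is Lipschitz and $\mathbb Eg=0$, then $\|\mathbb E[gA]\|_F\le CT\sqrt B\,\mathrm{Lip}(g)$.

*Proof.* Let $P_t$ be the semigroup generated by $\Delta-\nabla V\cdot\nabla$. We use its standard properties [2]. It is a positive semidefinite, self-adjoint contraction of $L^2$. Since $V$ is convex, it does not increase Lipschitz constants. By (F4), the Poincaré constant is at most $T$, so $P_T$ has norm at most $1/e$ on functions of mean zero.

Let $z_\circ=z-\mathbb Ez$, apply $P_t$ coordinatewise, and define
$$\xi=z_\circ-P_Tz_\circ,\qquad A=\int_0^T\nabla P_tz_\circ\,dt,$$
where $\nabla$ denotes the Jacobian. Integration by parts gives (3.3).

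For each unit vector $u$, the function $P_t(u\cdot z_\circ)$ is 1-Lipschitz. Hence $\|A\|\le T$ and $\|\nabla\xi\|\le2$. Since $I-P_T$ is a contraction, $\mathbb E\xi\xi^\top\prece\Sigma$. Taking $\eta$ linear in (3.3) gives
$$\mathbb EA=\mathbb E\big[((I-P_T)z_\circ)z_\circ^\top\big].$$
This matrix is symmetric and at least $(1-1/e)\Sigma$, which proves part 1.

For part 2, fix $U$ with $\|U\|_F=1$. Apply the $i$th coordinate of (3.3) to $\eta=g\,(Uz_\circ)_i$ and sum over $i$:
$$\langle\mathbb E[gA],U\rangle=\mathbb E[g\,\xi^\top Uz_\circ]-\mathbb E[(A\nabla g)^\top Uz_\circ].$$
The last term is at most $T\,\mathrm{Lip}(g)\sqrt{2B}$ in absolute value. The gradient of $\xi^\top Uz_\circ$ is $(\nabla\xi)^\top Uz_\circ+U^\top\xi$, which has $L^2$ norm at most $3\sqrt{2B}$. The first term on the right is a covariance. Cauchy–Schwarz and two uses of the Poincaré inequality bound it by $3T\sqrt{2B}\,\mathrm{Lip}(g)$. ∎

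**Proof of Theorem 3.8.** The function $\min(1,q)$ is bounded and continuous. We may therefore convolve $\mu$ with a Gaussian of vanishing variance, and assume that Lemma 3.9 applies and $S\preceq2BI$. Put
$$\bar w=\tilde{\mathbb E}w,\qquad K=\tilde{\mathbb E}(w-\bar w)(w-\bar w)^\top.$$
Then $|\bar w|\le1$, $\operatorname{tr}K\le1$ and $\|K\|\le\gamma$. In particular, $\|K\|_F\le\sqrt\gamma$.

Let $\chi(z)$ equal one when $\mathcal N_{4d}(z)\le\delta d/80$, zero when $\mathcal N_{4d}(z)\ge\delta d/40$, and be affine in $\mathcal N_{4d}(z)$ in between. It is 1-Lipschitz and supported on moderate points. Put $g=\chi q$. Since $\nabla q=\delta^{-1}\tilde{\mathbb E}[w\Phi']$, Lemma 3.7 and Cauchy–Schwarz give
$$0\le g\le C,\qquad\mathrm{Lip}(g)\le C/\delta,\qquad\mathrm{amb}(\tilde{\mathbb E},\mu)\le\mathbb Eg+1/L .$$
It remains to show that $\mathbb Eg\le C/L$.

*Case 1: $\operatorname{tr}(SK)\le L^{-10}$.* Then $\bar w^\top S\bar w\ge L^{-6}/2$. By (F2), $|\bar w\cdot z|\ge L^{-4}$ except with probability $C/L$. For such $z$ and every real $t$,
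$$\Phi(t/\delta)\le L^8\delta^2+4L^8(t-\bar w\cdot z)^2+5r(t/\delta).$$
Indeed, the first term bounds $\phi(t/\delta)$ when $|t|\ge L^{-4}/2$, and the second term is at least one otherwise. Set $t=w\cdot z$, apply $\tilde{\mathbb E}$, and integrate over the moderate points. This gives
$$\mathbb Eg\le C/L+L^8\delta^2+4L^8\operatorname{tr}(SK)+5\cdot2^{-d}\le C/L.$$

*Case 2: $\operatorname{tr}(SK)>L^{-10}$.* The mean $a$ of $\mu$ satisfies $a^\top Ka\le2B\gamma$. Thus $\operatorname{tr}(\Sigma K)\ge L^{-10}/2$, and
$$\langle\mathbb EA,K\rangle\ge L^{-10}/4. \tag{3.4}$$
Define the vector field $v(z)=\tilde{\mathbb E}[(w-\bar w)F(w\cdot z/\delta)]$. Apply the $i$th coordinate of (3.3) to $\eta=\chi v_i$ and sum over $i$:
$$\mathbb E\Big[\chi\,\tilde{\mathbb E}\big[(w-\bar w)^\top Aw\;\Phi(w\cdot z/\delta)\big]\Big]=\delta\,\mathbb E[\chi\,\xi\cdot v]-\delta\,\mathbb E[v^\top A\nabla\chi]. \tag{3.5}$$
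At moderate points, Cauchy–Schwarz gives $|v|\le C$ and $|\xi\cdot v|\le C(\xi^\top K\xi)^{1/2}$. Since $\mathbb E\,\xi^\top K\xi\le2B$, the right side of (3.5) is at most $C\delta T$ in absolute value.

For fixed $z$, the polynomial $(w-\bar w)^\top Aw$ has pseudo-expectation $\langle A,K\rangle$. By concentration, its pseudo-variance is at most $4T^2\gamma$. The left side of (3.5) therefore differs from $\mathbb E[g\langle A,K\rangle]$ by at most $CT\sqrt\gamma$.

Finally, part 2 of Lemma 3.9, applied to $g-\mathbb Eg$, gives
$$\big|\mathbb E[g\langle A,K\rangle]-\mathbb Eg\,\langle\mathbb EA,K\rangle\big|\le CT\sqrt{B\gamma}/\delta.$$
Combining these bounds with (3.4), we obtain
$$\mathbb Eg\le CL^{10}\big(\delta T+T\sqrt\gamma+T\sqrt{B\gamma}/\delta\big)=CL^{10}\big(L^{-11}+L^{-51}+L^{-12}\big)\le C/L.\qquad∎$$

## 4 Algorithms

The first procedure handles one cell and returns either a classifier or a split. The second calls it repeatedly to build a tree.

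### 4.1 Fitting or Splitting a Cell

**Algorithm 1 (Fit-or-Split).** The input is a sample $(x_i,y_i)_{i\le N}$.

1. Let $\bar x_i=(x_i,1)$, $\mathcal K=\{1,\dots,N\}$ and $\Gamma=\frac1N\sum_{i\in\mathcal K}\bar x_i\bar x_i^\top$. While some $i\in\mathcal K$ has $\bar x_i^\top\Gamma^{-1}\bar x_i>Z^8$, delete it from $\mathcal K$ and recompute $\Gamma$.
2. Factor $\Gamma=UU^\top$. Set $z(x)=U^{-1}(x,1)$ and $z_i=z(x_i)$.
3. Among pseudo-expectations of degree $10R$, find $\tilde{\mathbb E}_{\rm fit}$ that maximizes, to within $Z^{-3}$,
$$\frac1N\sum_{i\in\mathcal K}\min\big(1,\tilde{\mathbb E}\,\Psi(y_i\,w\cdot z_i/\delta)\big). \tag{4.1}$$
4. Let $q$ correspond to $\tilde{\mathbb E}_{\rm fit}$. If $\frac1N\sum_{i\in\mathcal K}\min(1,q(z_i))\le\varepsilon$, return the classifier that predicts $+1$ exactly when $\tilde{\mathbb E}_{\rm fit}\Psi(w\cdot z(x)/\delta)>t$. Choose $t\in[0,1]$ to minimize the sample error.
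5. Otherwise, put $k=2\lceil L\rceil$. Among pseudo-expectations of degree $10R$, find $\tilde{\mathbb E}_{\rm tail}$ that maximizes, to within $Z^{-3}$,
$$\frac1N\sum_{i\in\mathcal K}\min\big(1,\tilde{\mathbb E}(w\cdot z_i/L^8)^k\big). \tag{4.2}$$
6. For each $\tilde{\mathbb E}\in\{\tilde{\mathbb E}_{\rm fit},\tilde{\mathbb E}_{\rm tail}\}$ and each tuple $(i_1,\dots,i_t)\in\mathcal K^t$ with $0\le t\le R$, form
$$W=\tilde{\mathbb E}\Big[ww^\top\prod_{s\le t}(w\cdot z_{i_s})^2\Big]. \tag{4.3}$$
Write $W=\sum vv^\top$ by a Cholesky factorization. Each nonzero $v$ gives a *candidate* $u=v/|v|$.
7. Search the functions $\ell(x)=\pm\frac12u\cdot z(x)$ and $\ell(x)=\pm2L^2u\cdot z(x)$ over all candidates $u$. Return one for which at least $\varepsilon N/20$ sample points have $|\ell|\le1$ and at least $2Z^{-9}N$ have $\ell>L^2$.

The procedure fails if $\Gamma$ becomes singular or if step 7 finds nothing.

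### 4.2 Growing the Tree

**Algorithm 2.** Start with the cell $\mathbb R^n$, and process each cell as follows.

1. Draw $\lceil2N/\theta\rceil$ fresh examples. If fewer than $N$ lie in the cell, make it a *light leaf* that predicts $+1$.
2. Otherwise, run Algorithm 1 on the first $N$ examples in the cell.
3. If it returns a classifier, make the cell a leaf with that classifier. If it returns $\ell$, divide the cell into its parts with $\ell>L^2$ and $\ell\le L^2$.

Abort if Algorithm 1 fails or more than $e^{2L^3}$ cells are created.

### 4.3 Computational Cost

The objectives (4.1) and (4.2) are concave in the $m^{O(R)}$ pseudo-moments. Since $|z_i|\le Z^4$ for $i\in\mathcal K$, their Lipschitz constants are at most $\exp(L^{O(1)})$. The feasible set is bounded and depends only on $m$ and $R$. After reduction modulo $|w|^2-1$, the uniform measure on the sphere is a strictly feasible point with explicit rational moments. The ellipsoid method therefore returns feasible solutions of the required accuracy in time $\exp(L^{O(1)})$.

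Step 6 examines at most $2(N+1)^R$ matrices. Hence Algorithm 2 uses $\exp(L^{O(1)})$ time and examples on every run.

## 5 Theoretical Results

In §5.1 we record what a representative sample guarantees. In §5.2 we show that Algorithm 1 always makes progress on such a sample. The learning theorems follow in §§5.3–5.4.

### 5.1 Representative Samples

Throughout §§5.1–5.2, fix a convex cell and suppose that Assumption 2.1 holds. The symbols $\nu,\pi_j,\nu_j,\mu_j$ and $\mathrm{opt}$ refer to the conditional distribution on that cell.

Call the sample $(J_i,x_i,y_i)_{i\le N}$ *representative* if the empirical and true probabilities of
$$E\cap\{p(X)>0\}\qquad\text{and}\qquad E\cap\{p(X)\ge0\}$$
differ by at most $\zeta$. Here $p$ ranges over all polynomials of degree at most $d$, and $E$ is $\{J=j\}$, $\{Y=y\}$ or the whole space. For each $E$, these classes have VC dimension at most $m^d\le e^{3L^{91}}$. By the VC inequality, the sample is representative except with probability $e^{-L^4}$. Integrating over thresholds gives the same accuracy for the mean of $\mathbf 1_E\min(1,p)$ when $p\ge0$.

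Call component $j$ *visible* if $\pi_j\ge Z^{-4}$, and *major* if $\pi_j\ge Z^{-2}$. With $\bar S_j=\mathbb E_{\mu_j}\bar x\bar x^\top$, define its *core* by
$$\mathcal C_j=\{i:\ J_i=j,\ \bar x_i^\top\bar S_j^{-1}\bar x_i\le Z^3\}.$$
In the coordinates $z$, put
$$S_j=\mathbb E_{\mu_j}zz^\top,\qquad\hat S_j=\frac1{\pi_jN}\sum_{i\in\mathcal C_j}z_iz_i^\top,\qquad s_j(w)=w^\top\hat S_jw.$$
We identify each measure with its image under $z(\cdot)$.

**Lemma 5.1.** On a representative sample, $\Gamma$ remains invertible and the following hold.

1. $\mathcal K$ contains the cores of all visible components, and $|\mathcal K|\ge(1-\varepsilon)N$.
2. For visible $j$ and any $u$, at least $\pi_jN/2$ indices $i\in\mathcal C_j$ satisfy $(u\cdot z_i)^2\ge c\,u^\top S_ju$. Moreover, $cS_j\preceq\hat S_j\preceq3S_j$.
3. For every unit vector $u$, at least $N/2$ points have $|u\cdot z_i|\le2$, and at least $\frac34Z^{-8}N$ have $|u\cdot z_i|>\frac12$.

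*Proof.* Part 2 is invariant under linear changes of coordinates, so we prove it for $\bar x$. By Markov's inequality and (2.1), a point from $\nu_j$ violates the core condition with probability at most $2m/Z^3\le Z^{-2}$. Hence
$$|\mathcal C_j|\ge N\big(\pi_j(1-Z^{-2})-\zeta\big). \tag{5.1}$$
Normalize $u^\top\bar S_ju=1$. By (F2), $\nu_j((u\cdot\bar x)^2<c)\le1/4$ for a suitable $c$. At most $N(\pi_j/4+\zeta)$ points of the component lie in this set. Subtracting this from (5.1) proves the counting claim and the lower bound on $\hat S_j$.

On the core, $(u\cdot\bar x_i)^2\le Z^3$. The empirical second moment in direction $u$ is therefore at most $2+Z^3\zeta/\pi_j\le3$. This proves part 2.

While the core of a visible component remains in $\mathcal K$, we have $\Gamma\succeq cZ^{-4}\bar S_j$. Each point of that core then satisfies $\bar x_i^\top\Gamma^{-1}\bar x_i\le Z^7/c\le Z^8$, so none is ever deleted. Some component is visible, so $\Gamma$ stays invertible. Summing (5.1) over visible components gives part 1.

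Finally, $\frac1N\sum_{i\in\mathcal K}(u\cdot z_i)^2=1$ for unit $u$, and each $(u\cdot z_i)^2$ in this sum is at most $Z^8$. These facts and part 1 imply part 3. ∎

### 5.2 Ambiguity Implies an Informative Split

Suppose that the test in step 4 fails. There are two cases. If a major component is very wide in some direction, program (4.2) leads to a witness. Otherwise Theorem 3.8 applies, and it forces many components to be thin in a common candidate direction. Both lemmas below assume a representative sample and that step 5 is reached.

**Lemma 5.2.** If some major component has $\|S_j\|>B$, then step 7 succeeds.

*Proof.* Evaluate (4.2) at a top unit eigenvector of $S_j$. By part 2 of Lemma 5.1, its value is at least $Z^{-2}/2$. Take $\tilde{\mathbb E}=\tilde{\mathbb E}_{\rm tail}$. Near-optimality and representativeness give
$$\mathbb E_\nu\min\big(1,(\mathcal N_k(z)/L^8)^k\big)\ge Z^{-3}.$$
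Some component contributes at least $Z^{-4}$ to this mean. From now on let $j$ denote that component. It is visible, and $\mathbb E_{\mu_j}\mathcal N_k^k\ge\frac12Z^{-4}L^{8k}\ge(L^8/2)^k$. By (F1) and Lemma 3.4,
$$\big(\tilde{\mathbb E}(w^\top S_jw)^{k/2}\big)^{1/k}\ge\frac{L^8}{Ck^{3/2}\log^2m}\ge L^4.$$
Since $\hat S_j\succeq cS_j$, it follows that $\tilde{\mathbb E}s_j^{k/2}\ge(cL^8)^{k/2}$.

Let $t\ge0$ be least such that $\tilde{\mathbb E}s_j^{t+1}\ge(cL^8)^{t+1}$. Then $t<k/2$, and
$$\tilde{\mathbb E}s_j^{t+1}\ge cL^8\,\tilde{\mathbb E}s_j^t,\qquad\tilde{\mathbb E}s_j^{t+1}>0.$$
The polynomial $s_j^t$ is a nonnegative combination of the products in (4.3). Hence one of the matrices $W\ne0$ in step 6 satisfies $\operatorname{tr}(\hat S_jW)\ge cL^8\operatorname{tr}W$. One of its candidates then has $u^\top S_ju\ge cL^8/3$.

By (F2) and (2.1), $\nu_j(|u\cdot z|>2L^2)\ge1/2$. For one choice of sign, $\ell=\pm\frac12u\cdot z$ therefore exceeds $L^2$ on a fraction at least $Z^{-4}/4-\zeta\ge2Z^{-9}$ of the sample. By part 3 of Lemma 5.1, at least half of the sample has $|\ell|\le1$. ∎

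**Lemma 5.3.** If every major component has $\|S_j\|\le B$, then step 7 succeeds.

*Proof.* All sums over $j$ in this proof range over major components. The other components have total weight at most $MZ^{-2}\le\varepsilon/4$. Since the test in step 4 failed, representativeness and (2.1) give
$$\sum_j\pi_j\,\mathrm{amb}(\tilde{\mathbb E}_{\rm fit},\mu_j)\ge\varepsilon/4. \tag{5.2}$$

The polynomials $p_i=(w\cdot z_i)^2/N$, for $i\in\mathcal K$, sum to $|w|^2$. They thus form a measurement. Also, $\pi_js_j=\sum_{i\in\mathcal C_j}p_i$ and $\|\hat S_j\|\le3B$. For any pseudo-expectation, (3.1) and the disjointness of the cores give
$$\sum_j\pi_j\widetilde{\mathrm{Var}}\,s_j=\sum_j\sum_{i\in\mathcal C_j}(\tilde{\mathbb E}p_i)(\tilde{\mathbb E}_is_j-\tilde{\mathbb E}s_j)\le6B\sum_{i\in\mathcal K}(\tilde{\mathbb E}p_i)\|\rho_i-\rho\|_1.$$
Apply this measurement repeatedly to $\tilde{\mathbb E}_{\rm fit}$, and stop at the time given by Lemma 3.5. The random result $\tilde{\mathbb E}'$ satisfies
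$$\mathbb E\sum_j\pi_j\widetilde{\mathrm{Var}}'s_j\le6BL^{-144}. \tag{5.3}$$
Then apply Corollary 3.6 to $\tilde{\mathbb E}'$, obtaining $\tilde{\mathbb E}''$. This second sequence of measurements occurs only in the analysis. The degree remains at least $6R$.

Call $j$ *thin* if $\tilde{\mathbb E}'s_j\le L^{-5}$. Given $\tilde{\mathbb E}'$, the random number $\tilde{\mathbb E}''s_j$ has mean $\tilde{\mathbb E}'s_j$ and variance at most $\widetilde{\mathrm{Var}}'s_j$. Suppose that $j$ is not thin. By Chebyshev's inequality,
$$\tilde{\mathbb E}''w^\top S_jw\ge\tfrac13\tilde{\mathbb E}''s_j\ge\tfrac16L^{-5}\ge L^{-6}$$
except with probability $4L^{10}\widetilde{\mathrm{Var}}'s_j$. When this bound holds and $\tilde{\mathbb E}''$ is concentrated, Theorem 3.8 gives $\mathrm{amb}(\tilde{\mathbb E}'',\mu_j)\le C/L$. In all other cases the ambiguity is at most one. Part 3 of Lemma 3.7, together with (5.2) and (5.3), now yields
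$$\varepsilon/4\le C/L+\mathbb E\sum_{j\text{ thin}}\pi_j.$$

Fix an outcome of $\tilde{\mathbb E}'$ for which the thin components have weight at least $\varepsilon/8$. Its matrix $\tilde{\mathbb E}'ww^\top$ equals $W/\operatorname{tr}W$ for some $W$ in (4.3). Choose a candidate $u=v/|v|$ of this $W$ with probability $|v|^2/\operatorname{tr}W$. For thin $j$,
$$\mathbb E_u\mathbb E_{\nu_j}(u\cdot z)^2\le2\,\tilde{\mathbb E}'w^\top S_jw\le CL^{-5}.$$
By Markov's inequality, $|u\cdot z|\le1/(2L^2)$ with probability at least $1/2$. Hence some candidate $u$ satisfies
$$\nu\big(|2L^2u\cdot z|\le1\big)\ge\varepsilon/16,$$
and the corresponding empirical fraction is at least $\varepsilon/20$. By part 3 of Lemma 5.1, one of the functions $\pm2L^2u\cdot z$ exceeds $L^2$ on a fraction at least $\frac38Z^{-8}\ge2Z^{-9}$ of the sample. ∎

**Theorem 5.4.** On a representative sample, Algorithm 1 returns either a witness for $\nu$ or a classifier with error at most $\mathrm{opt}+3\varepsilon$.

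*Proof.* If step 5 is reached, Lemmas 5.2 and 5.3 show that step 7 returns a function. By representativeness, that function is a witness.

Suppose instead that step 4 returns. Let $h$ be any halfspace. It is defined by $w\cdot z(x)\ge0$ for some unit vector $w$, and evaluation at $w$ is feasible for (4.1). By (3.2) and Lemma 5.1, the value attained by $\tilde{\mathbb E}_{\rm fit}$ is at least
$$1-\mathrm{err}(h)-2\zeta-\varepsilon-Z^{-3}.$$

For $y=\pm1$, put $a_y(z)=\min(1,\tilde{\mathbb E}_{\rm fit}\Psi(y\,w\cdot z/\delta))\in[0,1]$. The definition of $\Phi$ gives
$$a_{+1}+a_{-1}-1\le\min(1,q).$$
For a uniformly random threshold $t\in[0,1]$, the rule in step 4 predicts $+1$ with probability $a_{+1}(z)$. It is thus correct on $(z,y)$ with probability at least $a_y(z)-\min(1,q(z))$.

By the test in step 4, the best threshold has sample error at most $\mathrm{err}(h)+2\varepsilon+2\zeta+Z^{-3}$. It defines a polynomial threshold function of degree at most $d$, so its true error is larger by at most $2\zeta$. Take the infimum over $h$. ∎

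### 5.3 Learning under Log-Concave Mixtures

We now return to the unconditioned distribution.

**Theorem 5.5.** There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1/2)$, the following holds. Under Assumption 2.1, a classifier with error at most $\mathrm{opt}+\varepsilon$ can be found with probability at least $0.99$, using time and examples at most
$$\exp\big((\log(2nM)/\varepsilon)^C\big).$$

*Proof.* It suffices to obtain error $\mathrm{opt}+4\varepsilon$ for small $\varepsilon$, and then rescale. Run Algorithm 2. Its cost is bounded in §4.3.

Call the processing of a cell *good* if all of the following hold:

- If the cell has mass at least $\theta$, it is not declared light.
- If it has mass at most $\theta/8$, it is declared light.
- If Algorithm 1 is called, its sample is representative.

Each cell uses fresh examples. By Chernoff's bound and §5.1, its processing is good except with conditional probability $2e^{-L^4}$.

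As long as all processing is good, Theorem 5.4 shows that Algorithm 1 does not fail and that every split comes from a witness. Each child then receives at least a $Z^{-9}$ fraction of its parent's mass, and the parent has mass above $\theta/8$. Every cell therefore has mass at least $\theta Z^{-9}/8$, so there are at most $16Z^9/\theta<e^{2L^3}$ cells. By a union bound, all processing is good with probability at least $0.99$, and in that event the algorithm does not abort.

Light leaves have mass below $\theta$, so by Corollary 3.3 their total mass is at most $\varepsilon$. On each other leaf, Theorem 5.4 bounds the conditional error by that of any fixed halfspace plus $3\varepsilon$. Summing over the leaves gives error at most $\mathrm{opt}+4\varepsilon$. ∎

*Remark.* The algorithm never estimates an individual component, and a leaf may contain many of them. The index $J$ serves only to limit the total information that the splits can reveal. This is why no separation, minimum weight or condition number enters the bound.

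### 5.4 Learning under Unimodal Distributions

**Theorem 5.6.** There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1/2)$, the following holds. Under Assumption 2.2, a classifier with error at most $\mathrm{opt}+\varepsilon$ can be found with probability at least $0.98$, using time and examples at most
$$\exp\big((\log(2nMb)/\varepsilon)^C\big).$$

*Proof.* Let $f$ be one of the $M$ densities. For $t\ge1$, put $k=\lceil4nbt\rceil$ and
$$\Omega_i=\{f>2^{b-i}\},\qquad0\le i\le k.$$
These sets are nested and convex, they have finite volume, and $\Omega_0$ is empty. Define
$$\tilde f=\sum_{i=1}^{k-1}2^{b-i-1}\mathbf 1_{\Omega_i}+2^{b-k}\mathbf 1_{\Omega_k}.$$
On $\Omega_i\setminus\Omega_{i-1}$ we have $\tilde f=2^{b-i}$. Thus $\omega=f/\tilde f$ lies in $[1,2]$ on $\Omega_k$. Indicators of convex sets are log-concave, so $f\mathbf 1_{\Omega_k}=\omega\tilde f$ is a sum of at most $k$ terms of the kind allowed in Assumption 2.1.

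Split the complement of $\Omega_k$ at radius $2^{bt}$. Its mass is at most
$$2^{-t}+2^{b-k}(2\cdot2^{bt})^n\le2^{1-t}.$$
Hence $\nu$ is within total variation distance $2^{1-t}$ of a law $\nu'$ that satisfies Assumption 2.1 with $Mk$ components. Give $\nu'$ the same conditional law of $Y$.

Run the learner of Theorem 5.5 with parameters $Mk$ and $\varepsilon/2$. Let $C_0$ be the exponent in that theorem, and put $L_0=\varepsilon^{-1}\log(2nMb/\varepsilon)$ and $t=L_0^{C_0+1}$. The learner draws at most $\exp(O(L_0^{C_0}))$ examples. For $\varepsilon$ below an absolute constant, this number times $2^{1-t}$ is at most $0.01$. The runs under $\nu$ and $\nu'$ can therefore be coupled to agree with probability at least $0.99$.

Passing from $\nu'$ to $\nu$ changes the excess error by at most $2^{2-t}\le\varepsilon/2$. This proves the theorem. ∎

## 6 Conclusion

Log-concavity can be relaxed to unimodality, or to an arbitrary mixture of log-concave laws, while keeping agnostic learning of halfspaces quasi-polynomial. The proof combines an anti-concentration inequality for pseudo-expectations with a bound on the entropy spent per unit of information about the hidden component. Our analysis does not give polynomial time for fixed $\varepsilon$ under these two classes, and its output is a tree with polynomial threshold functions at the leaves. Whether one can obtain polynomial time, a proper learner, or tolerance to corruption of the examples themselves is left open.
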